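# The Threshold for Strong Variational Stability in Large Random Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a large quadratic game with interval action sets and independent Gaussian interactions of strength $\beta$ has a variationally stable Nash equilibrium. Monotonicity is lost at $\beta=1/\sqrt2$. We find an explicit $\beta_c>1/\sqrt2$ such that, with high probability, the equilibrium is globally strongly variationally stable if $\beta<\beta_c$, whereas no equilibrium is even locally variationally stable if $\beta>\beta_c$. We also obtain the exact limit of the stability constant. The threshold $\beta_c$ can be arbitrarily large, and just below it the game is not even restricted monotone.

## I. Introduction

Convergence proofs for gradient play and its payoff-based variants often rest on one inequality: at every joint action, the pseudo-gradient of the game has to point away from the equilibrium. This property is called variational stability [2]. It follows from monotonicity but does not require it.

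Tatarenko and Kamgarpour [1] showed that a strongly variationally stable (SVS) equilibrium suffices for the zeroth-order learning rates previously obtained in strongly monotone games, see e.g. [3]. They placed their assumption in the chain

$$\text{strongly monotone}\ \Rightarrow\ \text{restricted strongly monotone}\ \Rightarrow\ \text{SVS},$$

and gave examples with two and three players showing that it is weaker than the other two. They also pointed out that verifying it requires knowledge of the equilibrium. This leaves open how much the weaker assumption gains in a game that was not designed to satisfy it.

In general, deciding whether a variationally stable point exists is coNP-hard [4]. The usual sufficient conditions concern the Jacobian of the pseudo-gradient and imply monotonicity, possibly after weighting the players [2], [5], [6]. For the random games considered here, these conditions stop at $\beta=1/\sqrt2$.

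With nonnegative actions, our equilibrium problem is the complementarity problem of a random Lotka–Volterra system. For that problem, positive definiteness in the range $\beta<1/\sqrt2$ is shown in [7, Theorem 2]. A mean-field description of the equilibrium was derived heuristically in [8], [7], and equilibria were counted in [9]. None of these three works addresses variational stability beyond the monotone range.

To our knowledge, the threshold for variational stability in such games has not been studied. Our contributions are as follows.

- We find the sharp threshold $\beta_c$ from a scalar equation, without knowledge of the equilibrium. Local mere stability and global strong stability have the same threshold.
- Below the threshold, the best stability constant converges to $1-\beta\sqrt{2\varphi}$, where $\varphi$ is the limiting fraction of players with interior equilibrium actions. Stability survives small nonlinear perturbations.
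- Weighted monotonicity and restricted monotonicity both fail strictly before $\beta_c$. Thus, on an open range of parameters, the assumption of [1] holds with high probability while the two stronger ones fail.

The proof uses Bolthausen's conditioning on an iteration [10], followed by a Gaussian comparison. This combination is due to Celentano [11], who used it to prove local convexity of the TAP free energy. Our problem needs an inequality on the whole action set, where the game is not monotone. It comes from a concavity property of Gaussian smoothing (Lemma 2). Above the threshold we count equilibria by the Kac–Rice formula, as in [9].

Section II defines the games and the threshold. Section III analyzes the best-response iteration. Section IV states and proves the main results. Section V evaluates the threshold, and Section VI concludes.

**Notations.** We write $[N]=\{1,\dots,N\}$ and $\mathbf 1=(1,\dots,1)$. Subscripts denote coordinates and submatrices. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $1_B$ is the indicator of $B$. Throughout, $Z\sim\mathcal N(0,1)$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$, all other parameters being fixed. We write $o_P(1)$ for terms tending to zero in probability.

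## II. Game Setup

There are $N$ players with a common action set $A\subset\mathbb R$, and $\mathbf A=A^N$. Player $i$ minimizes

$$J^i(a)=\tfrac12(1-\beta W_{ii})a_i^2-a_i\Big(b+\beta\sum_{j\ne i}W_{ij}a_j\Big),\tag{1}$$

where $\beta>0$. The pseudo-gradient $M=(\partial J^i/\partial a_i)_{i\in[N]}$ is

$$M(a)=Ka-b\mathbf 1,\qquad K=I-\beta W.\tag{2}$$

The following assumptions hold throughout.

**Assumption 1.** The set $A\neq\mathbb R$ is a closed interval with nonempty interior, $b\in A$, and $b\ne0$.

**Assumption 2.** The entries of $W\in\mathbb R^{N\times N}$ are independent $\mathcal N(0,1/N)$ variables.

Thus the action $b$, which a player would choose in isolation, is feasible. Let $\Pi$ be the projection onto $A$, applied to vectors coordinatewise, and let $H=(W+W^\top)/2$.

W.h.p. $\beta\max_i|W_{ii}|<1$, so the game is convex. Then $a^*\in\mathbf A$ is a Nash equilibrium if and only if $\langle M(a^*),a-a^*\rangle\ge0$ for all $a\in\mathbf A$. Equivalently,

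$$a^*=\Pi(h^*),\qquad\text{where } h^*=a^*-M(a^*)=b\mathbf 1+\beta Wa^*.\tag{3}$$

For $h\in\mathbb R^N$ let $S(h)=\{i:h_i\in\operatorname{int}A\}$. The players in $S(h^*)$ are those with interior equilibrium actions, and $M_i(a^*)=0$ for them.

**Definition 1.** The *stability constant* of an equilibrium $a^*$ is
$$\nu(a^*)=\inf_{a\in\mathbf A\setminus\{a^*\}}\frac{\langle M(a),a-a^*\rangle}{\|a-a^*\|^2}.$$
The equilibrium is *globally $\nu$-SVS* if $\nu(a^*)\ge\nu>0$. It is *locally variationally stable* if $\langle M(a),a-a^*\rangle\ge0$ for all $a\in\mathbf A$ near $a^*$.

An SVS equilibrium is the only equilibrium, since every equilibrium $a'$ satisfies $\langle M(a'),a'-a^*\rangle\le0$.

**Definition 2.** The game is *restricted monotone* at $a^*$ if $\langle M(a)-M(a^*),a-a^*\rangle\ge0$ on $\mathbf A$. It is *weighted monotone* if $\Lambda M$ is monotone on $\mathbf A$ for some positive diagonal matrix $\Lambda$.

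The threshold is defined through two functions of $s>0$:

$$q(s)=\mathrm E\,\Pi(b+sZ)^2,\qquad \varphi(s)=\mathrm P(b+sZ\in A).\tag{4}$$

By Assumption 1, $\varphi$ is continuous, nonincreasing, and takes values in $(0,1)$.

**Lemma 1.** The equation

$$q(s)=2s^2\varphi(s)\tag{5}$$

has a unique root $s_c>0$. Define
$$\beta_c=\big(2\varphi(s_c)\big)^{-1/2}>1/\sqrt2 .$$

(a) If $\beta<\beta_c$, then the equation

$$s^2=\beta^2q(s)\tag{6}$$

has a positive solution. Every such solution satisfies $2\beta^2\varphi(s)<1$, and the solutions tend to $s_c$ as $\beta\uparrow\beta_c$.

(b) If $\beta>\beta_c$, there is $\eta\in(0,1/2)$ such that every $s>0$ satisfies
$$2\beta^2\varphi(s)\ge1+2\eta\qquad\text{or}\qquad\beta\sqrt{q(s)}\le(1-2\eta)s .$$

*Proof.* Let $\rho(s)=q(s)/(2s^2\varphi(s))$. It tends to infinity as $s\to0$. As $s\to\infty$, it tends to $0$ if $A$ is bounded and to $1/2$ otherwise. Hence (5) has a root.

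Put $\chi=1_A(b+sZ)$. Then $q'=2\mathrm E[(b+sZ)Z\chi]$ and $s\varphi'=\mathrm E[(Z^2-1)\chi]$. Moreover, $q\ge\mathrm E[(b+sZ)^2\chi]\ge4bs\,\mathrm E[Z\chi]$. Therefore
$$(q-2s^2\varphi)'=2b\,\mathrm E[Z\chi]-2s\varphi\le \frac{q}{2s}-2s\varphi .$$
At a root the right side equals $-s\varphi<0$. So the root is unique, with $\rho>1$ before it and $\rho<1$ after it.

(a) Equation (6) reads $\beta^2=1/(2\varphi(s)\rho(s))$. The right side is continuous and tends to zero as $s\to0$. It is less than $\beta_c^2$ for $s<s_c$, equal to it at $s_c$, and greater for $s>s_c$. Thus solutions exist, lie in $(0,s_c)$, and tend to $s_c$ as $\beta\uparrow\beta_c$. At a solution, $2\beta^2\varphi=1/\rho<1$.

(b) Choose $s_1>s_c$ with $2\beta^2\varphi(s_1)>1$, and let $\rho_1=\sup_{s\ge s_1}\rho(s)<1$. Take $\eta$ so small that $2\beta^2\varphi(s_1)\ge1+2\eta$ and $(1+2\eta)\rho_1\le(1-2\eta)^2$. If the first alternative fails at $s$, then $s>s_1$, and $\beta^2q/s^2=2\beta^2\varphi\rho\le(1-2\eta)^2$. ∎

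## III. Best-Response Iteration

The equilibrium depends on all of $W$. We will approximate it by a point that depends on only finitely many matrix-vector products.

### 1) A Gaussian inequality

Let $\psi(h)=\max_{a\in A}(ha-a^2/2)$ for $h\in\mathbb R$. Then $\psi'=\Pi$, and $\psi''=1_A$ almost everywhere. The remainder $D(h,y)=\psi(h+y)-\psi(h)-\Pi(h)y$ has two representations:

$$D(h,y)=y^2\int_0^1(1-\theta)\,1_A(h+\theta y)\,d\theta,\tag{7}$$

$$D(h,y)=\max_{w\in A-\Pi(h)}\Big[yw-(\Pi(h)-h)w-\tfrac12w^2\Big].\tag{8}$$

The first is Taylor's formula. The second follows by substituting $a=\Pi(h)+w$ in $\psi(h+y)$.

**Lemma 2.** Let $(X,Y)$ be centered and jointly Gaussian with $\mathrm EX^2=s^2>0$. Then

$$\mathrm E\big(\Pi(b+X+Y)-\Pi(b+X)\big)^2\le2\,\mathrm E\,D(b+X,Y)\le\varphi(s)\,\mathrm EY^2.\tag{9}$$

*Proof.* The objective in (8) is 1-strongly concave, vanishes at $w=0$, and is maximized at $w=\Pi(h+y)-\Pi(h)$. This gives the first inequality.

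Let $\Psi(t)=\mathrm E\,\psi(b+\sqrt tZ)$. Gaussian integration by parts gives $\Psi'(t)=\varphi(\sqrt t)/2$, so $\Psi$ is concave on $[0,\infty)$. It also gives $\mathrm E[\Pi(b+X)Y]=\varphi(s)\mathrm E[XY]$. Hence
$$\mathrm E D(b+X,Y)=\Psi\big(s^2+2\mathrm E[XY]+\mathrm EY^2\big)-\Psi(s^2)-\varphi(s)\mathrm E[XY].$$
Bounding $\Psi$ by its tangent at $s^2$ proves the second inequality. ∎

The constant in (9) depends neither on the size of $Y$ nor on its correlation with $X$. This is what will make the stability global.

### 2) The iterates

Let $\beta<\beta_c$, and let $s$ solve (6). Define

$$x(0)=\sqrt{q(s)}\,\mathbf 1,\qquad h(t)=b\mathbf 1+\beta Wx(t-1),\qquad x(t)=\Pi(h(t)).\tag{10}$$

Up to the diagonal terms of $W$, these are simultaneous best responses.

**Lemma 3.** Fix $m\ge2$, and let $N>m$. There are random orthonormal vectors $e_1,\dots,e_m$ with the following properties, where $\zeta_j=\sqrt N\,We_j$ and $\mathcal F=\sigma(\zeta_1,\dots,\zeta_m)$.

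(a) The $\zeta_j$ are independent standard Gaussian vectors, and the $e_j$ are $\mathcal F$-measurable. Given $\mathcal F$, the matrix $W$ has the law of
$$N^{-1/2}\sum_{j\le m}\zeta_je_j^\top+W'P,\qquad P=I-\sum_{j\le m} e_je_j^\top,$$
where $W'$ is an independent copy of $W$.

(b) For $1\le t\le m$, we have $h(t)=b\mathbf 1+\sum_jc_j(t)\zeta_j$. Here $c(t)\in\mathbb R^m$ is $\mathcal F$-measurable and $\|c(t)\|=s+o_P(1)$.

(c) W.h.p. $\|h(m)-h(m-1)\|^2\le2^{5-m}s^2N$.

*Proof.* Apply the Gram–Schmidt procedure to $x(0),\dots,x(m-1)$. If a vector lies in the span already constructed, use instead the first coordinate vector outside that span. Then $e_{t+1}$ is a function of $\zeta_1,\dots,\zeta_t$. The restrictions of a matrix with independent $\mathcal N(0,1/N)$ entries to orthogonal subspaces are independent. Applying this conditionally at each step gives (a).

The representation in (b) holds with $c_j(t)=\beta\langle x(t-1),e_j\rangle/\sqrt N$, and $\|c(1)\|=s$. The uniform law of large numbers (Lemma 4 in the Appendix) applies to these random coefficients and gives
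$$\|c(t+1)\|^2=\beta^2\|x(t)\|^2/N=\beta^2q(\|c(t)\|)+o_P(1).$$
So (b) follows from (6) by induction.

Let $d_t=\|c(t+1)-c(t)\|^2$, so that $d_1\le4s^2+o_P(1)$. By Lemmas 4 and 2, and since $\beta^2\varphi(s)<1/2$,
$$d_{t+1}=\beta^2\|x(t+1)-x(t)\|^2/N\le\beta^2\varphi(\|c(t)\|)\,d_t+o_P(1)\le d_t/2+o_P(1).$$
Finally, $\|h(m)-h(m-1)\|^2/N=d_{m-1}+o_P(1)\le2^{4-m}s^2+o_P(1)$. ∎

## IV. The Threshold for Variational Stability

For $\beta<\beta_c$, fix a solution $s$ of (6) and put

$$\nu_*=1-\beta\sqrt{2\varphi(s)}>0.\tag{11}$$

The next theorem shows in particular that $\nu_*$ does not depend on the choice of $s$.

**Theorem 1.** Let Assumptions 1 and 2 hold.

(a) If $\beta<\beta_c$, then w.h.p. the game has a globally SVS Nash equilibrium $a^*$. Moreover,
$$\nu(a^*)\to\nu_*\qquad\text{and}\qquad |S(h^*)|/N\to\varphi(s)\qquad\text{in probability.}$$

(b) If $\beta<\beta_c$ and $0<\nu<\nu_*$, there is $\eta>0$ such that w.h.p. the following holds. Every convex game on $\mathbf A$ with pseudo-gradient $M+G$, where $G$ is $\eta$-Lipschitz and $\|G(b\mathbf 1)\|\le\eta\sqrt N$, has a globally $\nu$-SVS equilibrium.

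(c) If $\beta>\beta_c$, then w.h.p. no Nash equilibrium is locally variationally stable.

**Theorem 2.** Let Assumptions 1 and 2 hold.

(a) If $\beta<1/\sqrt2$, the game is w.h.p. strongly monotone. If $\beta>1/\sqrt2$, it is w.h.p. not weighted monotone.

(b) If $\beta<\beta_c$ and

$$\beta^2(1-\varphi(s))>4\nu_*(1+\sqrt2\beta),\tag{12}$$

then w.h.p. the game is not restricted monotone at $a^*$. Condition (12) holds for all $\beta<\beta_c$ close enough to $\beta_c$, and whenever $7\le\beta<\beta_c$.

The first assertion of Theorem 2(a) is known [7] and is included for comparison.

Theorem 1 applies to the one-point algorithm of [1]. In that algorithm the players query $\xi(t)\sim\mathcal N(\mu(t),\sigma_t^2I)$ and update

$$\mu_i(t+1)=\Pi\Big[\mu_i(t)-\gamma_tJ^i(\xi(t))\frac{\xi_i(t)-\mu_i(t)}{\sigma_t^2}\Big].\tag{13}$$

**Corollary 1.** Let $A$ be compact, $\beta<\beta_c$, and $0<\nu<\nu_*$. Choose $\gamma_t=1/(\nu t)$ and $\sigma_t=t^{-\alpha}$ with $0\le\alpha<1/2$. Then w.h.p., for every $\mu(1)\in\mathbf A$ and all $t\ge1$,
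$$\mathrm E\big[\|\mu(t)-a^*\|^2\,\big|\,W\big]\le CN\,t^{2\alpha-1},$$
where $C$ depends only on $A,b,\beta,\nu$.

### A. Discussion of the results

*1) Comparison with monotonicity.* With $w=a-a^*$,
$$\langle M(a),a-a^*\rangle=\langle M(a^*),w\rangle+\langle Kw,w\rangle .$$
The first term is nonnegative and comes from the players on the boundary. Restricted monotonicity discards it. Monotonicity also discards the sign constraints on $w$, which leaves the constant $1-\beta\sqrt2$.

The constant $1-\beta\sqrt{2\varphi}$ is the one obtained by letting only the interior players move. Theorem 1 therefore says that, asymptotically, moving the boundary players never makes the constant worse, however far they move.

*2) Perturbations.* The map $G$ in Theorem 1(b) may depend on $W$. It can remove the diagonal of $W$ or add small non-quadratic terms to the costs.

*3) Comparison with linear stability.* The cavity method predicts that the equilibrium loses dynamical stability at $\beta^2\varphi=1$ [8]. Variational stability ends earlier, at $2\beta^2\varphi=1$. Theorem 1(c) marks the limit of guarantees based on Definition 1. It does not say that learning is impossible above $\beta_c$.

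### B. Proof of the main result

The main step is an inequality that holds uniformly in a neighborhood of an iterate. We will use it first to locate the equilibrium, and then at the equilibrium itself.

**Proposition 1.** Let $\beta<\beta_c$ and $0<\nu<\nu_*$. There is $\varepsilon>0$ such that for every fixed $m\ge2$, w.h.p.

$$\langle\Pi(h)-h,w\rangle+\langle Kw,w\rangle\ge\nu\|w\|^2\tag{14}$$

for all $h$ with $\|h-h(m-1)\|\le\varepsilon\sqrt N$ and all $w\in\mathbf A-\Pi(h)$.

*Proof.* Put $\lambda=\beta/(1-\nu)$, so that $\lambda^2\varphi(s)<1/2$. Let $A_\delta=A+[-\delta,\delta]$, and let $\varphi_\delta$ be the function in (4) for this interval. Choose $\delta>0$ and then $\varepsilon\in(0,\delta]$ such that

$$\lambda^2\big(\varphi_\delta(s)+2\varepsilon/\delta\big)<\tfrac12 .\tag{15}$$

To each pair $(h,w)$ in the statement with $w\ne0$, associate
$$v=\frac{w}{\|w\|},\qquad p=\frac{\langle\Pi(h)-h,w\rangle}{\|w\|^2}\ge0 .$$
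The set $\mathcal V$ of these pairs $(v,p)$ is determined by $\mathcal F$. Let
$$R=\sup_{(v,p)\in\mathcal V}\big[\lambda\langle Wv,v\rangle-p\big].$$
It suffices to show that $R\le1$ w.h.p. Indeed, then $p+1-\beta\langle Wv,v\rangle\ge\nu(1+p)\ge\nu$, which is (14).

*Step 1: Gaussian comparison.* By Lemma 3(a), given $\mathcal F$ we may write
$$\langle Wv,v\rangle=N^{-1/2}\sum_{j\le m}\langle e_j,v\rangle\langle\zeta_j,v\rangle+X_v,\qquad X_v=\langle W'Pv,v\rangle .$$
Let $\zeta_{m+1},\zeta_{m+2}$ be new independent standard Gaussian vectors, and set
$$Y_v=N^{-1/2}\big(\|Pv\|\langle\zeta_{m+1},v\rangle+\langle\zeta_{m+2},Pv\rangle\big).$$
For unit vectors $v,v'$, with $u=Pv$ and $u'=Pv'$, expansion gives, conditionally on $\mathcal F$,
$$\begin{aligned}&N\big[\mathrm E(Y_v-Y_{v'})^2-\mathrm E(X_v-X_{v'})^2\big]\\&\quad=(\|u\|-\|u'\|)^2+2\big(\|u\|\|u'\|-\langle u,u'\rangle\big)\big(1-\langle v,v'\rangle\big)\ge0 .\end{aligned}$$
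By the Sudakov–Fernique inequality, replacing $X_v$ by $Y_v$ does not decrease the conditional expectation of the supremum. Replacing $\langle\zeta_{m+2},Pv\rangle$ by $\langle\zeta_{m+2},v\rangle$ changes that expectation by at most $\lambda\sqrt{m/N}$, since $I-P$ has rank $m$.

Let $\omega_1,\dots,\omega_N\in\mathbb R^{m+2}$ be the rows of the matrix with columns $\zeta_1,\dots,\zeta_{m+2}$. They are independent standard Gaussian vectors. Define $y(c)\in\mathbb R^N$ by $y_i(c)=\lambda\langle\omega_i,c\rangle/\sqrt N$. The coefficient vector $(\langle e_1,v\rangle,\dots,\langle e_m,v\rangle,\|Pv\|,1)$ has squared norm $2$. Thus

$$\mathrm E[R\mid\mathcal F]\le\mathrm E\Big[\sup_{\|c\|^2=2}\ \sup_{(v,p)\in\mathcal V}\big(\langle y(c),v\rangle-p\big)\,\Big|\,\mathcal F\Big]+\lambda\sqrt{m/N}.\tag{16}$$

*Step 2: Reduction to Lemma 2.* Fix $c$ and $(h,w)$, and write $y=y(c)$ and $r=\|w\|$. By (8),
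$$\sum_iD(h_i,ry_i)\ge r^2\big(\langle y,v\rangle-p-\tfrac12\big).$$
Together with (7), this gives

$$\langle y,v\rangle-p\le\frac12+\lambda^2\int_0^1(1-\theta)\,\frac1N\sum_i\langle\omega_i,c\rangle^2\,1_A(h_i+\theta ry_i)\,d\theta.\tag{17}$$

Let $\Delta_N$ be the largest deviation between the empirical mean over the $\omega_i$ and the Gaussian mean, among the functions
$$\langle\omega,c\rangle^4,\qquad\langle\omega,c\rangle^2\,1_{A_\delta}(b+\langle\omega,c'\rangle),\qquad\|c\|^2=2,\quad c'\in\mathbb R^{m+2}.$$
By Lemma 4, $\mathrm E\Delta_N\to0$.

At most $\varepsilon^2N/\delta^2$ indices satisfy $|h_i-h_i(m-1)|>\delta$. By the Cauchy–Schwarz inequality, they contribute to the integral in (17) at most
$$\frac{\varepsilon}{2\delta}\sqrt{12+\Delta_N}\le\frac{2\varepsilon}\delta+\frac{\Delta_N}2 .$$

For the other indices, put $\bar c=(c(m-1),0,0)$ and $\tau=r\lambda/\sqrt N$. Then
$$1_A(h_i+\theta ry_i)\le1_{A_\delta}\big(b+\langle\omega_i,\bar c+\theta\tau c\rangle\big).$$
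Extend the resulting sum to all indices and replace the empirical mean by the Gaussian mean. This costs at most $\Delta_N/2$ after integration.

On the event $\bar c\ne0$, which holds w.h.p., apply (7) and Lemma 2 to the interval $A_\delta$, with $X=\langle\omega,\bar c\rangle$ and $Y=\tau\langle\omega,c\rangle$. Since $\mathrm EY^2=2\tau^2$, the integrated Gaussian mean is at most $\varphi_\delta(\|\bar c\|)$.

These bounds do not depend on $c$, $h$, or $w$. Hence (16) and Lemma 3(b) give
$$\mathrm E[R\mid\mathcal F]\le\tfrac12+\lambda^2\big(\varphi_\delta(s)+2\varepsilon/\delta\big)+o_P(1).$$
By (15), the constant on the right is less than one.

*Step 3: Concentration.* Given $\mathcal F$, the variable $R$ is a $\lambda$-Lipschitz function of $W'$ in the Frobenius norm. The entries of $W'$ have variance $1/N$, so $R=\mathrm E[R\mid\mathcal F]+o_P(1)$. Thus $R\le1$ w.h.p. ∎

*Proof of Theorem 1(a) and (b).* Fix $0<\nu<\nu'<\nu_*$, and take $\varepsilon$ from Proposition 1 for $\nu'$. Any smaller $\varepsilon$ will also do. Write $\tilde M=M+G$, $\bar h=h(m-1)$, and $x=\Pi(\bar h)$. By (10),
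$$\tilde M(x)=x-\bar h+z,\qquad z=\bar h-h(m)+G(x).$$
W.h.p. $\|x-b\mathbf 1\|\le\|\bar h-b\mathbf 1\|\le(s+1)\sqrt N$, so $\|G(x)\|\le\eta(s+2)\sqrt N$. By Lemma 3(c), we can fix $m$ large and $\eta\le\nu'-\nu$ small so that w.h.p., for all admissible $G$,

$$\Big(1+\frac{3\beta+1}{\nu}\Big)\|z\|\le\varepsilon\sqrt N .\tag{18}$$

Proposition 1 at $h=\bar h$ gives
$$\langle\tilde M(a),a-x\rangle\ge\nu\|a-x\|^2-\|z\|\,\|a-x\|\qquad\text{for all }a\in\mathbf A .$$
By this coercivity an equilibrium $a^*$ exists [12, Proposition 2.2.3]. At $a=a^*$ the left side is nonpositive, so $\|a^*-x\|\le\|z\|/\nu$.

Put $h^*=a^*-\tilde M(a^*)$, so that $a^*=\Pi(h^*)$. Then
$$h^*-\bar h=\beta W(a^*-x)-\big(G(a^*)-G(x)\big)-z .$$
Since $\|W\|\le3$ w.h.p., (18) yields $\|h^*-\bar h\|\le\varepsilon\sqrt N$. We can therefore apply Proposition 1 at $h=h^*$, where $\Pi(h^*)-h^*=\tilde M(a^*)$. This gives
$$\langle\tilde M(a),a-a^*\rangle\ge(\nu'-\eta)\|a-a^*\|^2\ge\nu\|a-a^*\|^2 .$$
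Part (b) is proved. Taking $G=0$ shows $\nu(a^*)\ge\nu_*-o_P(1)$ in (a).

Keep $G=0$, and let $\delta>0$. The sets $S(h^*)$ and $S(\bar h)$ can differ only at indices where $\bar h_i$ is within $\delta$ of an endpoint of $A$, and at no more than $\varepsilon^2N/\delta^2$ other indices. By Lemmas 3(b) and 4, the empirical law of the $\bar h_i$ converges to $\mathcal N(b,s^2)$. Taking $\delta$ and then $\varepsilon$ arbitrarily small shows that $|S(h^*)|/N\to\varphi(s)$.

Lemma 5 in the Appendix now gives a unit vector $v$ supported on $S(h^*)$ with $\langle Hv,v\rangle\ge\sqrt{2\varphi(s)}-o_P(1)$. Small displacements along $v$ are feasible, and $\langle M(a^*),v\rangle=0$. Hence $\nu(a^*)\le\langle Kv,v\rangle\le\nu_*+o_P(1)$. ∎

*Proof of Theorem 1(c).* Take $\eta$ from Lemma 1(b). Define $s(h)=\beta\|\Pi(h)\|/\sqrt N$, $s_0=\beta|b|/(1+3\beta)$, and
$$\mathcal B=\Big\{h:\ 2\beta^2|S(h)|\le(1+\eta)N,\quad\|h-b\mathbf 1\|\le3\beta\|\Pi(h)\|,\quad s_0\le s(h)\le4^N\Big\}.$$

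*Step 1: W.h.p. every locally variationally stable equilibrium has $h^*\in\mathcal B$.* Let $S=S(h^*)$. Local stability implies $\beta\langle Hv,v\rangle\le1$ for all unit $v$ supported on $S$. Lemma 5, with a small enough parameter, gives the first condition in $\mathcal B$.

The second condition follows from (3) and $\|W\|\le3$. It implies $\|a^*-b\mathbf 1\|\le\|h^*-b\mathbf 1\|\le3\beta\|a^*\|$, and hence $s(h^*)\ge s_0$.

For a fixed set $S$, a given row of $K_{SS}$ lies within $3^{-N}$ of the span of the other rows with probability at most $3^{-N}\sqrt N/\beta$. The reciprocals of these distances are the column norms of $K_{SS}^{-1}$. By a union bound, w.h.p. $\|K_{SS}^{-1}\|\le\sqrt N\,3^N$ for all nonempty $S$. At the equilibrium,
$$a^*_S=K_{SS}^{-1}\big(b\mathbf 1+\beta W_{SS^c}a^*_{S^c}\big),$$
and the entries of $a^*_{S^c}$ are endpoints of $A$. Thus $s(h^*)\le4^N$ for large $N$.

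*Step 2: Counting.* By (3), $h^*$ is a zero of $F(h)=h-b\mathbf 1-\beta W\Pi(h)$. Partition $\mathbb R^N$ into cells according to whether each $\Pi(h_i)$ is interior, the lower endpoint, or the upper endpoint.

On a cell, $\Pi$ agrees with an affine map. The corresponding affine extension of $F$ is a Gaussian field, nondegenerate wherever that map is nonzero. Its Jacobian determinant is $\det K_{SS}$, which is almost surely nonzero; the empty determinant is one. Applying the Kac–Rice formula cell by cell gives

$$\mathrm E\,\#\{h\in\mathcal B:F(h)=0\}=\int_{\mathcal B}\mathrm E\big[\,|\det K_{SS}|\ \big|\ F(h)=0\big]\,f_{s(h)}(h)\,dh.\tag{19}$$

Here $S=S(h)$, and $f_s$ is the density of $\mathcal N(b\mathbf 1,s^2I)$.

*Step 3: The determinant is $O(N)$.* Fix $h\in\mathcal B$ with $n=|S|\ge1$. Then $\beta^2n/N\le1$. Expand $\det K_{SS}$ in the principal minors of $W$. Distinct principal minors are orthogonal in $L^2$, and a minor of order $j$ has second moment $j!/N^j$. So, without conditioning,
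$$\mathrm E(\det K_{SS})^2=\sum_{j=0}^n\binom nj\,j!\,\Big(\frac{\beta^2}N\Big)^j\le N+1 .$$

Choose an orthonormal basis $u_1,\dots,u_n$ of the vectors supported on $S$, with $u_2,\dots,u_n$ orthogonal to $\Pi(h)$. Let $V$ be the $(n-1)$-dimensional volume spanned by $K_{SS}u_2,\dots,K_{SS}u_n$. These vectors are independent of $(Wu_1,W\Pi(h))$.

The number $|\det K_{SS}|$ equals $V$ times the distance from $K_{SS}u_1$ to their span. Given these vectors, that distance has second moment at least $\beta^2/N$. Hence $\mathrm EV^2\le N(N+1)/\beta^2$.

Conditioning on $F(h)=0$ leaves the law of $V$ unchanged and keeps it independent of $Wu_1$. It prescribes the image under $W$ of the unit vector along $\Pi(h)$, and this image has norm at most $3$. Thus $\mathrm E[\|Wu_1\|^2\mid F(h)=0]\le10$. The conditional expectation in (19) is therefore at most $(1+4\beta)(N+1)/\beta$.

*Step 4: The integral is exponentially small.* Let $s_j=s_0(1+1/N)^j$. Then $O(N^2)$ intervals $[s_{j-1},s_j]$ cover $[s_0,4^N]$. If $s(h)\in[s_{j-1},s_j]$, then $f_{s(h)}(h)\le(1+1/N)^Nf_{s_j}(h)\le3f_{s_j}(h)$. So (19) is at most $O(N)\sum_j\pi_j$, where
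$$\pi_j=\mathrm P\big(2\beta^2|S(h)|\le(1+\eta)N,\ \ s(h)\ge s_{j-1}\big),\qquad h\sim\mathcal N(b\mathbf 1,s_j^2I).$$
Apply Lemma 1(b) at $s_j$.

- In the first alternative, $|S(h)|$ is binomial with success probability at least $(1+2\eta)/(2\beta^2)$. Hoeffding's inequality gives $\pi_j\le\exp(-\eta^2N/(2\beta^4))$.
- In the second, $s(h)/s_j$ has mean at most $1-2\eta$ and is a $(\beta/\sqrt N)$-Lipschitz function of a standard Gaussian vector. For large $N$ we have $s_{j-1}/s_j\ge1-\eta$, so $\pi_j\le\exp(-\eta^2N/(2\beta^2))$.

Thus (19) tends to zero. Together with Step 1, this proves (c). ∎

### C. Proofs of the remaining results

*Proof of Theorem 2.* (a) The symmetric part of $K$ is $K_+=I-\beta H$. Its smallest eigenvalue tends to $1-\sqrt2\beta$, which proves the first assertion.

Let $\beta>1/\sqrt2$, and let $Q$ be the projector onto the negative eigenspaces of $K_+$. Then $K_+Q=g(K_+)$ with $g(t)=\min(t,0)$. By permutation invariance and the semicircle law, all diagonal entries of this matrix have the same mean, which stays below a negative constant for large $N$. Each entry is $\beta$-Lipschitz in $W$ for the Frobenius norm.

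The antisymmetric part $K_-$ is independent of $Q$. Given $Q$, each $(K_-Q)_{ii}$ is centered Gaussian with variance at most $\beta^2/(2N)$. By concentration and a union bound, w.h.p. $(KQ)_{ii}<0$ for every $i$.

On this event $\operatorname{tr}(\Lambda KQ)<0$ for every positive diagonal $\Lambda$. Monotonicity of $\Lambda M$ on $\mathbf A$, which has nonempty interior, would make this trace nonnegative.

(b) Write $\varphi=\varphi(s)$ and $S=S(h^*)$. Theorem 1(a) and Lemma 5 give a unit vector $v$ supported on $S$ with
$$\langle Kv,v\rangle\le\nu_*+o_P(1),\qquad\|(Hv)_{S^c}\|^2\ge(1-\varphi)/2-o_P(1).$$
Each player outside $S$ can move in exactly one direction. Let $y$ retain the entries of $(Hv)_{S^c}$ that point in these directions, with zeros elsewhere. Replacing $v$ by $-v$ if necessary, we have $\|y\|^2\ge(1-\varphi)/4-o_P(1)$.

For fixed $t>0$, the vector $w=v+ty/\|y\|$ is a feasible direction at $a^*$. Since $\langle Hv,y\rangle=\|y\|^2$ and $\|H\|\to\sqrt2$,
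$$\langle Kw,w\rangle\le\nu_*-t\beta\sqrt{1-\varphi}+t^2(1+\sqrt2\beta)+o_P(1).$$
Under (12), the quadratic on the right is negative for some $t>0$. This contradicts restricted monotonicity.

As $\beta\uparrow\beta_c$, Lemma 1(a) gives $\nu_*\to0$ and $\varphi\to\varphi(s_c)<1$, so (12) holds. If $7\le\beta<\beta_c$, then $\beta^2(1-\varphi)>\beta^2-\frac12>4(1+\sqrt2\beta)$, and (12) holds again. ∎

*Proof of Corollary 1.* Fix $W$ with $\|W\|\le3$ and $\nu(a^*)\ge\nu$. Since $M$ is affine, Gaussian integration by parts shows that the gradient estimate in (13) has conditional mean exactly $M(\mu(t))$.

By (1), $|J^i(\xi)|\le C(1+\xi_i^2+|\xi_i|\,|(W\xi)_i|)$. Given $\mu$, the variable $(W\xi)_i$ is Gaussian with mean $(W\mu)_i$ and variance at most $9$. Hence the joint estimate has second moment at most $C(N+\|W\mu\|^2)/\sigma_t^2\le C'N/\sigma_t^2$.

Let $u_t=\mathrm E\|\mu(t)-a^*\|^2$. As in [1], nonexpansiveness of the projection gives
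$$u_{t+1}\le(1-2/t)\,u_t+CNt^{2\alpha-2}.$$
Multiplying by $t(t-1)$ and summing over $t=2,\dots,T$ yields $u_{T+1}\le CNT^{2\alpha-1}$. The first two iterates are covered by compactness. ∎

## V. Numerical Example

The table lists rounded solutions of (5). In every row, monotonicity ends at $1/\sqrt2\approx0.71$.

| $A$ | $b$ | $s_c$ | $\varphi(s_c)$ | $\beta_c$ |
|---|---|---|---|---|
| $[0,\infty)$ | $1$ | 1.19 | 0.80 | 0.79 |
| $[0,1]$ | $1/2$ | 0.55 | 0.63 | 0.89 |
| $[0,1]$ | $1$ | 0.94 | 0.36 | 1.19 |

The gap between the two thresholds is unbounded. Take $A=[b-1,b+1]$ and let $b\to\infty$. Then $q(s)\sim b^2$ uniformly in $s$, so $s_c\to\infty$ and $\varphi(s_c)\sim2/(s_c\sqrt{2\pi})$. Equation (5) gives
$$\beta_c\sim b\sqrt{\pi/8}.$$
For every $\beta$ between $7$ and $\beta_c$, the game w.h.p. has a globally SVS equilibrium and is neither weighted nor restricted monotone. When $\beta$ is large, almost half of the eigenvalues of its symmetrized Jacobian are negative.

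## VI. Conclusion

In Gaussian quadratic games, variational stability extends strictly beyond weighted and restricted monotonicity. It holds globally and strongly up to the explicit threshold $\beta_c$, and fails even locally above it.

We have not determined the exact threshold for restricted monotonicity, or the behavior at $\beta=\beta_c$. The proofs also rely on scalar actions and independent Gaussian interactions. Symmetric interactions, which give potential games, are a natural next case, and we do not know whether the local and global thresholds agree there.

## Appendix

### A. Classical results

*Gaussian concentration* [13]. An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $\exp(-t^2/(2L^2))$.

*Sudakov–Fernique inequality* [13, Theorem 2.2.3]. Let $X,Y$ be separable, almost surely bounded Gaussian processes with the same mean function. If $\mathrm E(X_u-X_v)^2\le\mathrm E(Y_u-Y_v)^2$ for all $u,v$, then $\mathrm E\sup X\le\mathrm E\sup Y$. By passing to finite subsets, the conclusion extends to mean functions that are unbounded below.

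*Random matrices* [14]. In probability, $\|H\|\to\sqrt2$ and $\|W\|\to2$. The empirical spectral law of $H$ converges to the semicircle law on $[-\sqrt2,\sqrt2]$.

*Kac–Rice formula* [15, Theorem 6.2]. Let $F:U\to\mathbb R^N$ be a $C^1$ Gaussian field on an open set $U\subset\mathbb R^N$. Suppose that each $F(h)$ is nondegenerate, and that almost surely no zero of $F$ has a singular Jacobian. Then the expected number of zeros in a Borel set $B\subset U$ is
$$\int_B\mathrm E\big[\,|\det F'(h)|\ \big|\ F(h)=0\big]\,p_{F(h)}(0)\,dh,$$
where $p_{F(h)}$ is the density of $F(h)$.

### B. Auxiliary results

**Lemma 4.** Let $\omega_1,\omega_2,\dots$ be independent standard Gaussian vectors of fixed dimension. Then
$$\mathrm E\sup_f\Big|\frac1N\sum_{i\le N}f(\omega_i)-\mathrm Ef(\omega_1)\Big|\to0$$
for each of the following families.

(i) The functions $\langle\omega,c\rangle^2$, $\langle\omega,c\rangle^4$, $\Pi(b+\langle\omega,c\rangle)^2$, and $\big(\Pi(b+\langle\omega,c\rangle)-\Pi(b+\langle\omega,c'\rangle)\big)^2$, with $c,c'$ in a fixed ball.

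(ii) The functions $1_B(b+\langle\omega,c'\rangle)$ and $\langle\omega,c\rangle^2\,1_B(b+\langle\omega,c'\rangle)$, with $c$ in a fixed ball, $c'$ arbitrary, and $B$ an interval.

*Proof.* The families in (i) depend continuously on a compact parameter and have an integrable envelope.

In (ii), the sets $\{\omega:b+\langle\omega,c'\rangle\in B\}$ are intersections of at most two half-spaces, and so form a VC class. Their indicators, multiplied by a fixed monomial in $\omega$, form a VC-subgraph class with an integrable envelope. The functions in (ii) are combinations of a fixed number of such products with bounded coefficients.

In both cases the Glivenko–Cantelli theorem applies, with convergence in mean [16, Sections 2.4 and 2.6]. ∎

**Lemma 5.** Fix $\eta\in(0,1)$. W.h.p., for every $S\subset[N]$ with $|S|\ge\eta N$, there is a unit vector $v$ supported on $S$ such that
$$\langle Hv,v\rangle\ge\sqrt{\frac{2|S|}N}-\eta,\qquad\|(Hv)_{S^c}\|\ge\sqrt{\frac{N-|S|}{2N}}-\eta .$$

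*Proof.* Fix $S$, and let $n=|S|$, $\tilde H=\sqrt{N/n}\,H_{SS}$, and $g(t)=\min\{1,(t-\sqrt2+\eta)_+\}$. By the semicircle law, $\mathrm E\operatorname{tr}g(\tilde H)\ge2\kappa n$ for some $\kappa=\kappa(\eta)>0$ and all large $n$.

By the Hoffman–Wielandt inequality, this trace is a 1-Lipschitz function of the standard Gaussian variables $\sqrt N\,W_{ij}$. So, outside an event of probability at most $\exp(-\kappa^2n^2/2)$, at least $\kappa n$ eigenvalues of $\tilde H$ exceed $\sqrt2-\eta$. The corresponding orthonormal eigenvectors all satisfy the first inequality.

Given $H_{SS}$, the images $(Hv)_{S^c}$ of these eigenvectors are independent $\mathcal N(0,I/(2N))$ vectors in $\mathbb R^{N-n}$. For large $N$, each violates the second inequality with probability at most $\exp(-\eta^2N/2)$. All of them do so with probability at most $\exp(-\kappa\eta^2nN/2)$.

Both failure probabilities are exponentially small in $N^2$. A union bound over the at most $2^N$ sets $S$ completes the proof. ∎
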